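\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\cz{\mathbb{C}}
\def\rz{\mathbb{R}}
\def\im{\text{\tt i}}

\begin{document}

\title{A short proof of the $(d+1)n$ sample theorem\\
in multivariate exponential analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cuyt and Lee showed that a $d$-variate sum of $n$ exponentials can be
recovered from $(d+1)n$ exact samples, provided that $n$ is known, a
Nyquist condition holds and no two terms collide along the first sampling
direction. Their proof calls on Prony's method and then adds an
identification stage. We derive both from one identity: vectors of samples
satisfy the same linear relations as the unknown exponentials. The same
identity replaces their level-by-level treatment of collisions. Under the
Nyquist condition alone, with $n$ unknown, recovery succeeds with
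probability one from $O(dn^2)$ samples on a random translate of the
prescribed lattice, and from $(d+1)n+1$ samples if the first direction may
be drawn at random as well.
\\

\noindent\textbf{Mathematics Subject Classification (2020):} 42B99, 42A15.
\end{abstract}

\section{Introduction}

In multivariate exponential analysis one has access to values of a function
$$
f(x)=\sum_{j=1}^n \alpha_j e_j(x), \qquad
e_j(x)=\exp(\langle \phi_j,x\rangle), \qquad
\langle \phi_j,x\rangle=\sum_{i=1}^d \phi_{ji}x_i,
$$
and one asks for the distinct vectors $\phi_j\in\cz^d$ and the nonzero
coefficients $\alpha_j\in\cz$. We fix a basis
$\delta_0=\Delta,\delta_1,\ldots,\delta_{d-1}$ of $\cz^d$ and assume
throughout the Nyquist condition
\begin{equation}
|\Im\langle\phi_j,\delta_i\rangle|<\pi, \qquad
j=1,\ldots,n,\quad i=0,\ldots,d-1. \label{nyq}
\end{equation}
Two terms \emph{collide} if they have the same value of $z_j:=e_j(\Delta)$.
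Samples and computations (linear algebra, zero tests, roots and logarithms)
are exact.

For $d=1$, Prony's method \cite{Prony} solves the problem from $2n$
equidistant samples. For $d>1$, the algebraic generalization in \cite{KPRO}
uses a grid of $O(n^d)$ samples. Sauer \cite{Sauer} lowers this, for fixed
$d$, to $n^2$ up to logarithmic factors. Mourrain \cite{Mourrain} obtains
the exponents from multivariate Hankel matrices by an eigenvector
computation.

Cuyt and Lee \cite{CL} reached the minimum. Their main result is that
$(d+1)n$ samples suffice when $n$ is known and no terms collide. The proof
has two stages. A univariate method, taken from the literature, delivers the
$z_j$ and $\alpha_j$. Then $d-1$ Vandermonde-like systems deliver the
products $\alpha_je_j(\delta_i)$, which are matched with the $\alpha_j$ and
divided by them. The later accounts \cite[Section~7]{CL2} and
\cite[Lemma~1]{CP} also proceed in two stages. When terms collide and $n$ is
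unknown, \cite[Sections~4 and~5]{CL} groups the terms into piles and splits
these one direction at a time, with a univariate analysis for every pile at
every level and a separate remedy for cancellations. This is argued to
succeed with high probability from
\begin{equation}
O\Big((d+1)\max_{1\le\nu\le n}\nu(n-\nu+1)\Big)=O(dn^2) \label{worst}
\end{equation}
samples.

Our proof of the main result assumes no univariate theorem. Prony's Hankel
system, with the shift $n\Delta$ on its right-hand side replaced by any
shift $y$, returns the polynomial that takes the value $e_j(y)$ at $z_j$.
Hence, for equidistant samples, the few lines that prove the case $d=1$ prove
every $d$, and the second stage disappears. The original argument for this
case is already short, and the larger saving comes with collisions, where we
need no piles, no levels and no separate discussion of cancellations.

The ingredients have a history. Identity \eqref{key} below is a form of the
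classical Vandermonde factorization of a Hankel matrix, see
\cite{Sauer,Mourrain}. The sampling pattern is that of \cite{CL}. Closest to
Section~3 is the work of Faug\`ere and Mou \cite[Section~3.1]{FM}, who solve
the same Hankel systems to convert Gr\"obner bases in shape position. They
justify them through multiplication matrices, the Berlekamp--Massey algorithm
and a rank theorem for recurrent sequences, none of which is needed here.
The greedy search in Section~4 is in the style of \cite{MB,Mourrain} and uses
the determinant test of the Adaptive Scalar-FGLM algorithm \cite{BBF}. That
algorithm can fail \cite{BF}. We show that for exponential sums one random
translation makes the test reliable, by a variant of the early termination
argument of Kaltofen and Lee \cite{KL}. Random directions and translations
are already suggested in \cite{CL}. Our contribution is the short and
complete proof assembled from these ideas.

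Sections 2 and 3 prove the main result (Theorem~\ref{main}). Section~4
proves the bound \eqref{worst} for prescribed directions and almost every
base point (Theorem~\ref{coll}). Section~5 lowers it to $(d+1)n+1$ when the
first direction is random too (Theorem~\ref{spars}). An example is worked out
in Section~6.

\section{Vectors of samples}

Let $T\subset\cz^d$ be a set of $n$ points. To each $x\in\cz^d$ we attach a
vector that we want to know and a vector that we can measure:
$$
v(x)=\big(e_j(x)\big)_{j=1}^n, \qquad F(x)=\big(f(t+x)\big)_{t\in T}.
$$
Since $f(t+x)=\sum_j\alpha_je_j(t)\,e_j(x)$, they are related by
\begin{equation}
F(x)=Wv(x), \qquad W=\big(\alpha_je_j(t)\big)_{t\in T,\ 1\le j\le n}.
\label{key}
\end{equation}
Call $T$ \emph{regular} if the vectors $v(t)$, $t\in T$, form a basis of
$\cz^n$. Then $W$ is invertible, because no $\alpha_j$ is zero. As $W$ does
not depend on $x$, we obtain:

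\begin{lemma}\label{same}
If $T$ is regular, the vectors $F(x)$, $x\in\cz^d$, satisfy exactly the same
linear relations as the vectors $v(x)$.
\end{lemma}

It will be enough to compute the \emph{nodes}
$$
\zeta_j=\big(e_j(\delta_0),\ldots,e_j(\delta_{d-1})\big), \qquad
j=1,\ldots,n.
$$
Indeed, by \eqref{nyq} the principal logarithms of the entries of $\zeta_j$
are the inner products of $\phi_j$ with a basis, so they determine $\phi_j$.
In particular the nodes are distinct. The $\alpha_j$ then follow from the
linear system $f(t)=\sum_j\alpha_je_j(t)$, $t\in T$, for a regular $T$.

\section{One Hankel system}

Assume that $n$ is known and that the $z_j$ are distinct. The set
$T=\{0,\Delta,\ldots,(n-1)\Delta\}$ is regular, since the vectors
$v(k\Delta)=(z_j^k)_j$, $0\le k<n$, form a Vandermonde matrix. By
Lemma~\ref{same} the vectors $F(k\Delta)$, $0\le k<n$, are also a basis.
Expand $d$ more vectors in it:
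\begin{equation}
F(n\Delta)=\sum_{k=0}^{n-1}c_{k0}F(k\Delta), \qquad
F(\delta_i)=\sum_{k=0}^{n-1}c_{ki}F(k\Delta), \quad 1\le i<d.
\label{hankel}
\end{equation}
This is one Hankel system with $d$ right-hand sides. Its entries are the
$2n+(d-1)n$ samples
\begin{equation}
f(s\Delta),\quad 0\le s<2n, \qquad\quad
f(\ell\Delta+\delta_i),\quad 0\le\ell<n,\quad 1\le i<d. \label{samples}
\end{equation}
By Lemma~\ref{same} the relations \eqref{hankel} hold with $v$ in place of
$F$. With $p_i(z)=\sum_{k<n}c_{ki}z^k$, their $j$-th components read
\begin{equation}
z_j^n=p_0(z_j), \qquad e_j(\delta_i)=p_i(z_j), \quad 1\le i<d.
\label{shape}
\end{equation}
So the nodes are the points $(z,p_1(z),\ldots,p_{d-1}(z))$, where $z$ runs
through the $n$ roots of $z^n-p_0(z)$. This recovers $f$ from the samples
\eqref{samples}.

In \cite{CL} the shifted samples need not be equidistant. To cover this, let
them be $f(t+\delta_i)$, $t\in T_i$, for regular sets $T_i\subset\cz\Delta$.
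The samples $f(s\Delta)$ still give $p_0$, hence the $z_j$ and $\alpha_j$,
and hence $f(\kappa\Delta)=\sum_j\alpha_j\exp(\kappa\log z_j)$ for every
$\kappa\in\cz$. So all vectors in the $i$-th relation of \eqref{hankel} are
known when $F$ is formed with $T_i$ in place of $T$, and \eqref{shape}
follows as before. We have proved the main result.

\begin{theorem}[Cuyt and Lee]\label{main}
Assume \eqref{nyq}, let $n$ be known and let $z_1,\ldots,z_n$ be distinct.
Then all $\phi_j$ and $\alpha_j$ can be computed from the $(d+1)n$ samples
\eqref{samples}. The samples $f(\ell\Delta+\delta_i)$ may be replaced by
$f(\kappa_{\ell i}\Delta+\delta_i)$, for any $\kappa_{\ell i}\in\cz$ such
that the matrices
$\big(\exp(\kappa_{\ell i}\langle\phi_j,\Delta\rangle)\big)_{\ell,j}$,
$1\le i<d$, are invertible.
\end{theorem}

\paragraph{On the hypotheses.}
Two conditions are worded more loosely in \cite{CL} and have to be read as
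above. First, the Nyquist condition for $\Delta$ is written there as
$|\Im\phi_{ji}|<\pi/|\Delta_i|$. This is too weak: for $n=1$,
$\Delta=(1,1)$ and $\delta_1=(-1,1)$, both vectors
$\phi_1=\pm\frac{\pi\im}{2}(1,1)$ satisfy it and give the same samples
\eqref{samples}. Second, the $\kappa_{\ell i}$ are only asked to be distinct
for each $i$, although the above matrices are then inverted. They can be
singular, for instance for $\kappa_{\ell i}=0,2$ and
$\langle\phi_j,\Delta\rangle=\pm\pi\im/2$. Whenever one is singular, recovery
is impossible: a small change of the $\langle\phi_j,\delta_i\rangle$ moves
$(\alpha_je_j(\delta_i))_j$ along the kernel and changes no sample.

\paragraph{On minimality.}
The parameter count of \cite{CL} is made rigorous by a standard fact
\cite{Chirka}: fewer than $N$ holomorphic functions on an open subset of
$\cz^N$ have no isolated common zero. Each sample is holomorphic in the
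$N=(d+1)n$ parameters, and our hypotheses are open conditions. So for any
fewer than $N$ points there is another admissible $n$-term sum, arbitrarily
close to $f$, with the same values at these points. A procedure that stops
after those samples, even an adaptive one, cannot tell the two sums apart.

\section{Allowing collisions}

From now on only \eqref{nyq} is assumed. The number $n$ is unknown, terms may
collide, and colliding terms may cancel. Lemma~\ref{same} still applies once
we have a regular set. To find one we need a test for linear independence.

For a set $B\subset\cz^d$ of $m$ points, let $V$ be the $n\times m$ matrix
with columns $v(b)$, $b\in B$, and put
$$
D_B(u):=\det\big(f(u+a+b)\big)_{a,b\in B}
=\det\big(V^{\mathsf T}\operatorname{diag}(\alpha_je_j(u))\,V\big).
$$
If the columns of $V$ are dependent, $D_B$ vanishes identically. Suppose that
they are independent. Writing $V_J$ for the submatrix with rows in $J$, the
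Cauchy--Binet formula gives
$$
D_B(u)=\sum_{|J|=m}(\det V_J)^2\,\Big(\prod_{j\in J}\alpha_j\Big)
\exp\Big\langle\sum_{j\in J}\phi_j,\,u\Big\rangle.
$$
Order $\cz^d=\rz^{2d}$ lexicographically and number the terms so that
$\phi_1>\cdots>\phi_n$. Let $j_k$ be the least index such that the first
$j_k$ rows of $V$ have rank $k$. The rows $j_1,\ldots,j_m$ are independent,
and any independent rows $i_1<\cdots<i_m$ satisfy $i_k\ge j_k$ for all $k$.
So among the nonzero terms of the sum, $J=\{j_1,\ldots,j_m\}$ has strictly
the largest exponent, and it cannot cancel. Thus $D_B$ is a nonzero entire
function, and its zeros in $\rz^d$ have measure zero. This proves the test.

\begin{lemma}\label{test}
Let $B\subset\cz^d$ be finite. For almost every $u\in\rz^d$, we have
$D_B(u)\ne0$ if and only if the vectors $v(b)$, $b\in B$, are independent.
\end{lemma}

The lattice $\Lambda=\mathbb{Z}\delta_0+\cdots+\mathbb{Z}\delta_{d-1}$ has
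countably many finite subsets, so almost every $u$ serves for all of them at
once. Fix such a $u$ and search as follows.
\begin{quote}
Start with $B=\{0\}$. While there is an untested point $y=b+\delta_i\notin B$
with $b\in B$ and $0\le i<d$, test it, and add it to $B$ if
$D_{B\cup\{y\}}(u)\ne0$.
\end{quote}
The vectors $v(b)$, $b\in B$, stay independent, so the search ends. Their
span $U$ then contains every $v(b+\delta_i)$, so $U$ is closed under
componentwise multiplication by each $v(\delta_i)$. It also contains
$v(0)=(1,\ldots,1)$. Hence it contains $(q(\zeta_j))_j$ for every $d$-variate
polynomial $q$. The nodes being distinct, $U=\cz^n$. So $n=|B|$ and $B$ is
regular.

The set $T=u+B$ is regular too, since
$v(u+b)=\operatorname{diag}(e_j(u))\,v(b)$. As in \eqref{hankel}, expand
$$
F(a+\delta_i)=\sum_{b\in B}M_i(a,b)F(b), \qquad a\in B,\quad 0\le i<d.
$$
By Lemma~\ref{same} these relations hold for $v$, and their $j$-th components
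read
$$
M_iw_j=e_j(\delta_i)\,w_j, \qquad w_j:=\big(e_j(b)\big)_{b\in B}.
$$
The $w_j$ form a basis, because $B$ is regular. So the known matrices
$M_0,\ldots,M_{d-1}$ can be diagonalized simultaneously, and their joint
eigenvalues are exactly the nodes.

It remains to count. Every nonzero point of $B$ has the form $b+\delta_i$
with $b\in B$. Therefore $f$ was only sampled at $u$, at points
$u+a+b+\delta_i$ and at points $u+2(b+\delta_i)$, where $a,b\in B$. These are
at most $1+dn(n+1)/2+dn$ points, which is within the bound \eqref{worst}.

\begin{theorem}\label{coll}
Let $f$ satisfy \eqref{nyq}. For almost every $u\in\rz^d$, the above
procedure finds $n$ and all $\phi_j$ and $\alpha_j$ from at most
$1+dn(n+3)/2$ samples in $u+\Lambda$.
\end{theorem}

The exceptional set of $u$ depends on $f$. Without a bound on $n$, no
procedure can be free of exceptions: on any finite set of points some nonzero
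exponential sum satisfying \eqref{nyq} vanishes (take more terms than
points), and it can be added to $f$ unnoticed.

\section{Finding the sparsity with one more sample}

If we are free to change the first direction, the search is unnecessary.
Replace $\Delta$ by
$$
\Delta'=\tau_0\delta_0+\cdots+\tau_{d-1}\delta_{d-1}, \qquad
\tau\in(0,1/d)^d.
$$
Then $\Delta',\delta_1,\ldots,\delta_{d-1}$ is again a basis, and it
satisfies \eqref{nyq} by the triangle inequality. For $j\ne k$, the inner
product $\langle\phi_j-\phi_k,\Delta'\rangle$ is a nonzero linear function of
$\tau$. So for almost every $\tau$ the numbers $\langle\phi_j,\Delta'\rangle$
are distinct, and by \eqref{nyq} so are the $e_j(\Delta')$.

For such $\tau$, the vectors $v(k\Delta')$, $0\le k<m$, are independent
exactly when $m\le n$. By Lemma~\ref{test}, for almost every $u$, the first
singular matrix among
$$
\big(f(u+(k+\ell)\Delta')\big)_{k,\ell=0}^{m-1}, \qquad m=1,2,\ldots,
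$$
is the one with $m=n+1$. The samples $f(u+s\Delta')$, $0\le s\le2n$, thus
reveal $n$. Now apply Theorem~\ref{main} to $f(u+\cdot)$, which has the same
$\phi_j$ and the coefficients $\alpha_je_j(u)$. This takes $(d-1)n$ further
samples. The resulting count is anticipated, for the collision-free case, in
\cite[Sections~5 and~6]{CL}.

\begin{theorem}\label{spars}
Let $f$ satisfy \eqref{nyq}, and draw $\tau\in(0,1/d)^d$ and $u\in(0,1)^d$
uniformly and independently. With probability one, the above procedure finds
$n$ and all $\phi_j$ and $\alpha_j$ from $(d+1)n+1$ samples. If $n$ is known,
the sample $f(u+2n\Delta')$ can be omitted.
\end{theorem}

\section{Worked example}

Take $d=2$, $n=3$ and $f(x_1,x_2)=1-2^{x_1}+2^{x_1+x_2}$.

For $\Delta=(1,1)$ and $\delta_1=(0,1)$ there is no collision. The nine
samples \eqref{samples} fill the system \eqref{hankel}:
$$
\begin{pmatrix}1&3&13\\3&13&57\\13&57&241\end{pmatrix}
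\begin{pmatrix}c_{00}&c_{01}\\c_{10}&c_{11}\\c_{20}&c_{21}\end{pmatrix}
=\begin{pmatrix}57&2\\241&7\\993&29\end{pmatrix}.
$$
Its solution is $p_0(z)=8-14z+7z^2$ and $p_1(z)=(8-3z+z^2)/6$. The roots of
$z^3-p_0(z)$ are $1,2,4$, where $p_1$ takes the values $1,1,2$. Logarithms
give $\phi_1=(0,0)$, $\phi_2=(\log2,0)$ and $\phi_3=(\log2,\log2)$, and the
first three samples give the coefficients $1,-1,1$.

For $\Delta=(1,0)$ and $\delta_1=(0,1)$ the last two terms collide and
cancel, so that $f(s\Delta)=1$ for all $s$. Run the search of Section~4 with
$u=(0,1)$. Testing $\Delta$, $2\Delta$ and $\delta_1$ in this order gives the
determinants $1$, $0$ and $-2$, and all later tests give $0$. Hence
$B=\{0,\Delta,\delta_1\}$, $n=3$ and
$$
M_0=\begin{pmatrix}0&1&0\\-2&3&0\\-2&1&2\end{pmatrix}, \qquad
M_1=\begin{pmatrix}0&0&1\\-2&1&2\\-2&0&3\end{pmatrix}.
$$
The common eigenvectors $(1,1,1)$, $(1,2,1)$ and $(1,2,2)$ have the joint
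eigenvalues $(1,1)$, $(2,1)$ and $(2,2)$, which lead to the same $\phi_j$.

\section{Conclusion}

Under the Nyquist condition, with $n$ known and no collisions, recovery from
$(d+1)n$ samples has the same proof as Prony's recovery from $2n$ samples:
find the linear relations among a few vectors of samples and read them as
relations among the exponentials. Collisions and an unknown $n$ only affect
the choice of a regular set, which a random translation lets us find with
probability one. We have considered exact data only and make no claim about
numerical stability.

\end{document}
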